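\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\amin}{\underline{\alpha}_t}

\title{A Short Proof of Posterior Convergence Rates\\ in Markov Decision Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Li and Laber on the posterior
convergence rate for the dynamics of a Markov decision process. The state, action and
parameter spaces are general, the policy may use the whole history, and exploration may
decay. The proof constructs no tests. One triangle inequality, applied to the joint law of
a state, an action and the next state, shows that the Hellinger affinity between the true
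process and a local mixture of wrong processes shrinks in every block of time. Summing over
a cover gives the rate. The argument also yields explicit constants and a finite-sample
bound, and it removes a moment condition. Finally, we apply it to episodic tasks and Markov
games.
\end{abstract}

\section{Introduction}

A Markov Decision Process (MDP) describes an agent whose actions influence the random
evolution of a state. When the transition law is unknown, a Bayesian agent learns it from
its own trajectory, and one wants to know how fast the posterior concentrates.
\citet[Theorem 2.2]{li} give the rate under a local entropy condition and a prior mass
condition. Their route, which the arXiv text outlines without printing the proofs, is the
testing method of \citet{lecam}, \citet{ggv} and \citet{gv07}. For Markov chains, the tests
that this method needs are due to \citet{birge83,birge13}. One builds a test that is robust
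over a ball of alternatives, proves exponential bounds for its two errors, combines such
tests over a cover, and bounds the denominator of the posterior using a higher moment of the
log-likelihood ratio.

Predictive densities offer a second method. For independent data, \citet{walker} and
\citet{wlp} bound the numerator of the posterior by a product of Hellinger affinities. For a
Markov process there is an obstacle: the posterior weights depend on the current state, so a
distance that is integrated over states does not control the next prediction. \citet{mh}
treat Markov processes with the supremum over states of the Hellinger distance.
\citet[Proposition 5]{xing} keeps an integrated distance, using moments of order less than
$1/2$, when all one-step transition densities lie between two multiples of one function.
However, neither result covers the multi-step, decaying bounds of Li and Laber. In this
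paper, we remove the obstacle by conditioning a few steps earlier and predicting the state,
the action and the next state \emph{together}. The weights are then fixed before the state
is drawn, and a triangle inequality replaces the robust test.

This step (Lemma~\ref{one} and its use in Lemma~\ref{path}) is our contribution. The other
devices are known. Drawing one random transition from each block of time goes back to
\citet{birge83}; see also \citet[Appendix D]{gv17}. The product of affinities and the sum of
square roots of prior masses come from \citet{walker} and \citet{wlp}. A bound on the
denominator that uses only the Kullback--Leibler divergence is in \citet[Chapter 6]{gv17}.

Section 2 sets up the notation and states the lemmas and theorems. Section 3 covers Markov
games, and Section 4 is a discussion. Appendix A contains the whole proof of the main
theorem. Appendix B compares our constants with those of Li and Laber, and Appendix C treats
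episodic tasks.

\section{Posterior Convergence Rates in Markov Decision Process}

Let $\mathcal S$ and $\mathcal A$ be measurable state and action spaces, and write
$X_i=(S_i,A_i)$. The histories are $H_i=(X_0,\ldots,X_{i-1},S_i)$ and
$\widetilde H_i=(H_i,A_i)$. Rewards are functions of the $X_i$, so we leave them out. A fixed
policy draws $A_i$ given $H_i$. Given $\widetilde H_i$, the state $S_{i+1}$ has density
$p_\theta(\cdot|X_i)$, where $\theta\in\Theta$ has true value $\theta_0$. The density of
$H_t$ is $p_\theta^{(t)}$, and $p_G^{(t)}=\int p_\theta^{(t)}dG(\theta)$ for a probability
measure $G$ on $\Theta$. All densities are relative to $\sigma$-finite measures and are
jointly measurable in their arguments and $\theta$. The prior is $P_t$ and the posterior is
$P_t(\cdot|H_t)$.

Let $\mathrm{KL}(p;q)=\int p\log(p/q)$, and define the Hellinger distance and affinity by
\[
h^2(p,q)=\int(\sqrt p-\sqrt q)^2,\qquad \rho(p,q)=\int\sqrt{pq}.
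\]
For probability densities, $\rho=1-h^2/2$. Passing two laws through the same, possibly
randomized, map $T$ cannot decrease their affinity. This \emph{data processing} inequality
is the conditional Cauchy--Schwarz inequality $\E(\sqrt{pq}\,|T)\le\sqrt{\E(p|T)\E(q|T)}$
under a dominating probability measure. Given a reference measure $\lambda$ and a function
$\mu\ge0$ on $\mathcal S\times\mathcal A$, put
\[
d_\mu^2(\theta,\theta')=\int h^2\big(p_\theta(\cdot|x),p_{\theta'}(\cdot|x)\big)\,\mu(x)\,d\lambda(x).
\]
Let $p_\theta^{\widetilde H_i,j}$ be the $\lambda$-density of $X_{i+j}$ given
$\widetilde H_i$. The following is Assumption 2.1 of \citet{li}.

\begin{assumption}\label{A}
There are integers $k,l\ge1$, numbers $\alpha_0\ge\alpha_1\ge\cdots>0$ and functions
$\mu,\nu\ge0$ such that, for all $\theta$, all $i\ge0$ and all possible $\widetilde H_i$,
\begin{equation}\label{bounds}
\alpha_i\mu\le\frac1k\sum_{j=1}^k p_\theta^{\widetilde H_i,j},
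\qquad p_\theta^{\widetilde H_i,l}\le\nu .
\end{equation}
\end{assumption}

For $t\ge k+l$ we write
\[
b_t=\lfloor t/(k+l)\rfloor,\qquad W_t=\sum_{b=0}^{b_t-1}\alpha_{b(k+l)},\qquad
\amin=\alpha_{(b_t-1)(k+l)} .
\]
The number $W_t$ plays the part of the sample size.

We begin with a single transition. If $w$ is a probability density relative to $\lambda$,
let $wp_\theta$ denote the joint density $(x,y)\mapsto w(x)p_\theta(y|x)$.

\begin{lemma}\label{one}
Let $\alpha>0$, $\theta_1\in\Theta$ and $0\le\delta\le d_\mu(\theta_0,\theta_1)$. Let $G$ be
a probability measure on $\{\theta:d_\nu(\theta,\theta_1)\le\alpha^{1/2}\delta\}$. Let
$w_\theta$ be probability densities with $\alpha\mu\le w_\theta\le\nu$ for $\theta=\theta_0$
and for $G$-almost every $\theta$. Then
\[
h\Big(w_{\theta_0}p_{\theta_0},\int w_\theta p_\theta\,dG(\theta)\Big)
\ge\alpha^{1/2}\big(d_\mu(\theta_0,\theta_1)-\delta\big).
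\]
\end{lemma}

Within the two bounds, $w_\theta$ may depend on $\theta$ in any way. This is what allows an
arbitrary policy. Using Lemma~\ref{one} once in each block of $k+l$ steps, we get a bound for
the whole history.

\begin{lemma}\label{path}
Under Assumption~\ref{A}, let $\theta_1\in\Theta$ and
$0\le\delta\le d_\mu(\theta_0,\theta_1)$, and let $G$ be a probability measure on
$\{\theta:d_\nu(\theta,\theta_1)\le\amin^{1/2}\delta\}$. Then
\[
\rho\big(p_{\theta_0}^{(t)},p_G^{(t)}\big)\le
\exp\Big\{1-\tfrac12W_t\big(d_\mu(\theta_0,\theta_1)-\delta\big)^2\Big\}.
\]
\end{lemma}

Summing this bound over a cover leads to the main theorem.

\begin{thm}\label{main}
Under Assumption~\ref{A}, fix $\xi\in(0,1)$ and $0<K<2(1-\xi)^2$. Let $\epsilon_t>0$ and
\[
u_t=W_t\epsilon_t^2,\qquad
B_t=\{\theta:\mathrm{KL}(p_{\theta_0}^{(t)};p_\theta^{(t)})\le u_t\}.
\]
Suppose there are $\kappa>0$ and $j_0$ such that, for all large $t$, we have $u_t\ge\kappa$,
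$P_t(B_t)>0$,
\begin{equation}\label{entropy}
\sup_{\epsilon>\epsilon_t}\log N\big(\tfrac12\amin^{1/2}\xi\epsilon,\,
\{\theta:d_\mu(\theta,\theta_0)<\epsilon\},\,d_\nu\big)\le u_t,
\end{equation}
where $N$ denotes the covering number, and
\begin{equation}\label{prior}
\frac{P_t\big(\theta:j\epsilon_t<d_\mu(\theta,\theta_0)\le(j+1)\epsilon_t\big)}{P_t(B_t)}
\le e^{Ku_tj^2/2}\qquad\text{for all integers }j\ge j_0 .
\end{equation}
Then there is a constant $D$, depending only on $K,\xi,\kappa,j_0$, such that for these $t$
and all $M>0$,
\begin{equation}\label{conv}
\E_{\theta_0}P_t\big(\theta:d_\mu(\theta,\theta_0)>M\epsilon_t\,\big|\,H_t\big)\le D/M^2 .
\end{equation}
In particular, $P_t(\theta:d_\mu(\theta,\theta_0)>M_t\epsilon_t|H_t)\to0$ in probability
under $\theta_0$ whenever $M_t\to\infty$.
\end{thm}

Here $u_t$ is the quantity $t\bar\epsilon_t^2$ of \citet{li}, and \eqref{entropy} is their
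entropy condition. Their prior condition has in its denominator a subset of $B_t$, cut out by
a further bound on an $n$th moment, so it implies \eqref{prior}. They also assume
$\epsilon_t\to0$, which we do not need.

It remains to compare constants. Li and Laber give no values for $K$ and $\xi$, which they
take from a lemma on the existence of tests. Call $(K,\xi)\in(0,\infty)\times(0,1)$ a
\emph{testing pair} for an MDP if, for all $t\ge k+l$ and $\theta_1\in\Theta$, some test
$\phi=\phi(H_t)\in[0,1]$ satisfies
\begin{equation}\label{tests}
\max\{\E_{\theta_0}\phi,\ \E_\theta(1-\phi)\}\le e^{-KW_td_\mu^2(\theta_0,\theta_1)}
\quad\text{whenever}\quad
d_\nu(\theta,\theta_1)\le\xi\amin^{1/2}d_\mu(\theta_0,\theta_1).
\end{equation}
Their constants form such a pair. The next statement plays no part in the proof of
Theorem~\ref{main}. It shows that their theorem is recovered whichever pair is meant.

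\begin{prop}\label{const}
(i) A pair that is a testing pair for every MDP satisfying Assumption~\ref{A} has
$K\le(1-\xi)^2$, so it lies in the range of Theorem~\ref{main}.
(ii) Such pairs exist: one may take any $\xi\in(0,1)$ and $K=(1-\xi)^2/5$.
(iii) If $(K,\xi)$ is a testing pair only for the MDP at hand, Theorem~\ref{main} still
holds for it, even when $K\ge2(1-\xi)^2$.
\end{prop}

Lemma~\ref{one} also handles episodic tasks. Let $H_t$ now consist of a nonrandom number
$n_t$ of independent episodes. Each starts from the same law, which does not depend on
$\theta$, follows the same policy, which sees only the current episode, and reaches a
terminal state almost surely. We regard that state as an absorbing atom with one action, and
write $v_{\theta,i}$ for the $\lambda$-density of $X_i$ within an episode. The following
corresponds to Theorem 2.3 of \citet{li}.

\begin{thm}\label{episodic}
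Suppose $c_1p_{\theta_0}\le p_\theta\le c_2p_{\theta_0}$ for all $\theta$, where
$0<c_1\le1\le c_2$. Fix $0<\beta<1/c_2$ and put
\[
\mu=\sum_{i\ge0}(\beta c_1)^iv_{\theta_0,i},\qquad
\nu=\sum_{i\ge0}(\beta c_2)^iv_{\theta_0,i}.
\]
Then Theorem~\ref{main} holds without Assumption~\ref{A}, with $W_t=n_t$, $\amin=1$ and
$0<K<2(1-\beta)(1-\xi)^2$, and with $D$ depending also on $\beta$.
\end{thm}

\section{Posterior Convergence Rates in Markov Games}

In a Markov game, several agents act at each step and the transition depends on all their
actions. As \citet{li} observe, one may take $A_i$ to be the joint action. The agents'
policies then form a single policy, and all rewards are functions of $X_i$. Since Section 2
puts no restriction on $\mathcal A$, Theorems~\ref{main} and~\ref{episodic} apply as stated.

\section{Discussion}

In this paper, we derive the posterior convergence rate in an MDP from the triangle,
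Cauchy--Schwarz and Jensen inequalities. The robust test, its two error bounds, the
combination of tests and the higher moment estimate are no longer needed. The blocks of time
and the shells around $\theta_0$ remain, and both already appear in the hypotheses.

The bound \eqref{conv} gives convergence in probability. We do not address the almost sure
convergence that Li and Laber state, under further conditions, for Thompson sampling. For
future work, one may ask whether the factor $\amin^{1/2}$ in \eqref{entropy} can be relaxed
when exploration decays quickly.

\appendix
\section{Proof of the Main Theorem}

\begin{proof}[Proof of Lemma~\ref{one}]
Put $\bar w=\int w_\theta\,dG(\theta)$. We compare both densities with
$\bar wp_{\theta_1}$. Since $\sqrt{w_{\theta_0}\bar w}$ is at least $\alpha\mu$ and has
integral at most one,
\[
\rho(w_{\theta_0}p_{\theta_0},\bar wp_{\theta_1})
=\int\sqrt{w_{\theta_0}\bar w}\,
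\Big\{1-\tfrac12h^2\big(p_{\theta_0}(\cdot|x),p_{\theta_1}(\cdot|x)\big)\Big\}d\lambda(x)
\le1-\tfrac12\alpha\,d_\mu^2(\theta_0,\theta_1).
\]
That is, $h(w_{\theta_0}p_{\theta_0},\bar wp_{\theta_1})\ge\alpha^{1/2}d_\mu(\theta_0,\theta_1)$.
Since $(\sqrt p-\sqrt q)^2$ is jointly convex and $w_\theta\le\nu$,
\[
h^2\Big(\bar wp_{\theta_1},\int w_\theta p_\theta\,dG\Big)
\le\int h^2(w_\theta p_{\theta_1},w_\theta p_\theta)\,dG
\le\int d_\nu^2(\theta_1,\theta)\,dG\le\alpha\delta^2 .
\]
The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{path}]
Write $\Delta=d_\mu(\theta_0,\theta_1)-\delta$ and
$\rho_i=\rho(p_{\theta_0}^{(i)},p_G^{(i)})\le1$. By data processing, $\rho_i$ is
non-increasing. Fix $1\le b<b_t$, and put $\tau=b(k+l)$ and $i=\tau+1-l$.

Draw $J$ uniformly from $\{\tau+1,\ldots,\tau+k\}$, independently of everything else. Let
$w_\theta$ be the density of $X_J$ given $H_i$ under $\theta$. Then
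\[
\alpha_\tau\mu\le w_\theta\le\nu .
\]
Indeed, the lower bound follows from \eqref{bounds} by first conditioning on
$\widetilde H_\tau$, and the upper bound by first conditioning on $J$ and
$\widetilde H_{J-l}$. Both histories contain $H_i$, because $\tau\ge i$ and $J-l\ge i$.

Given $H_i$, the transition $(X_J,S_{J+1})$ has density $w_{\theta_0}p_{\theta_0}$ under
$\theta_0$. Under the mixture it has density $\int w_\theta p_\theta\,dG(\theta|H_i)$, where
the posterior $G(\cdot|H_i)$ is carried by the same ball as $G$. As $\amin\le\alpha_\tau$,
Lemma~\ref{one} bounds the affinity of these two densities by $1-\alpha_\tau\Delta^2/2$.

This transition is a randomized function of $H_{i+k+l}$, since $J+1\le i+k+l$. By data
processing, the same bound holds for the affinity $r(H_i)$ of the two conditional laws of
$H_{i+k+l}$ given $H_i$. Factoring each density into a marginal and a conditional gives
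\[
\rho_{i+k+l}=\int\sqrt{p_{\theta_0}^{(i)}p_G^{(i)}}\;r\le e^{-\alpha_\tau\Delta^2/2}\rho_i .
\]
The intervals $[i,i+k+l]$ for $b=1,\ldots,b_t-1$ are consecutive, and the last ends at
$b_t(k+l)+1-l\le t$. Hence $\rho_t\le\exp\{-(W_t-\alpha_0)\Delta^2/2\}$. Finally, $h^2\le2$
and \eqref{bounds} give $\alpha_0\Delta^2\le2\alpha_0\int\mu\,d\lambda\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $t$, and write $u=u_t$, $B=B_t$ and $p=p_{\theta_0}^{(t)}$. For measurable
$C\subset\Theta$ put
\[
f_C=\frac1{P_t(B)}\int_Cp_\theta^{(t)}\,dP_t(\theta).
\]
The map $C\mapsto\rho(p,f_C)$ is countably subadditive, because the square root is.

Let $\Theta_j$ be the shell in the numerator of \eqref{prior}, with $j\ge j_0$ so large that
$\xi(j+2)\le j$. By \eqref{entropy} with $\epsilon=(j+2)\epsilon_t$, it splits into at most
$e^u$ cells of $d_\nu$-diameter at most $\amin^{1/2}\delta$, where
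$\delta=\xi(j+2)\epsilon_t$. For a cell $C$ of positive prior mass, let $G$ be the prior
conditioned on $C$. Then $f_C\le e^{Kuj^2/2}p_G^{(t)}$ by \eqref{prior}. Apply
Lemma~\ref{path} with any $\theta_1\in C$ and sum over the cells:
\begin{equation}\label{cells}
\rho(p,f_{\Theta_j})\le
\exp\Big\{1+u+\tfrac14Kuj^2-\tfrac12u\big(j-\xi(j+2)\big)^2\Big\}.
\end{equation}
Since $K/4<(1-\xi)^2/2$, there are $c>0$ and $j_1\ge1$, depending only on $K,\xi,j_0$, such
that
\begin{equation}\label{shell}
\rho(p,f_{\Theta_j})\le4e^{-2cuj^2}\qquad(j\ge j_1).
\end{equation}

Next, $f_B$ is a probability density, and $\mathrm{KL}(p;f_B)\le u$ by convexity. Also
$\E_{\theta_0}\log^+(f_B/p)\le\E_{\theta_0}(f_B/p)\le1$. Adding the two bounds,
\begin{equation}\label{denominator}
\E_{\theta_0}\log^+(p/f_B)\le u+1 .
\end{equation}
In particular $f_B>0$ almost surely.

Let $M\ge j_1$ be an integer, $F=\bigcup_{j\ge M}\Theta_j$ and $z=cuM^2$. Thus $F$ is the
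set in \eqref{conv}. By Bayes' formula,
\[
P_t(F|H_t)\le\min\Big\{1,\frac{f_F}{f_B}\Big\}
\le e^z\sqrt{\frac{f_F}p}+\frac1{2z}\log^+\frac p{f_B}.
\]
For the second inequality, use $\min\{1,y\}\le\sqrt y$ if $f_B\ge e^{-2z}p$. Otherwise the
last term exceeds one. Taking expectations and using \eqref{shell}, \eqref{denominator} and
$u\ge\kappa$,
\[
\E_{\theta_0}P_t(F|H_t)\le e^z\sum_{j\ge M}\rho(p,f_{\Theta_j})+\frac{u+1}{2z}
\le4\sum_{j\ge M}e^{-c\kappa j^2}+\frac{1+1/\kappa}{2cM^2}\le\frac D{M^2}.
\]
Rounding $M$ down and enlarging $D$ gives \eqref{conv} for all $M>0$.
\end{proof}

\section{Comparison of Constants}

\begin{proof}[Proof of Proposition~\ref{const}]
(i) Take $\mathcal S=\{0,1\}$, one action, counting measures and $S_0=0$. Let
$p_\theta(1|x)=\theta$ for $\theta\in[\frac12,\frac12+\eta]$. Assumption~\ref{A} holds with
$k=l=1$, $\alpha_i=1$, $\mu=\frac12-\eta$ and $\nu=\frac12+\eta$, so
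$W_t=\lfloor t/2\rfloor$. As $\eta\to0$, both $d_\mu(\theta,\theta')$ and
$d_\nu(\theta,\theta')$ equal $(1+o(1))|\theta-\theta'|$. Let $\theta_0=\frac12$,
$\theta_1=\frac12+\eta$ and $0<\xi'<\xi$. For small $\eta$, \eqref{tests} applies to
$\theta=\frac12+(1-\xi')\eta$.

By the theorem of \citet{chernoff}, the least sum of errors in testing between two positive
laws $p,q$ on a finite set, from $t$ independent draws, is $e^{-t(I+o(1))}$ as $t\to\infty$,
where $I=-\log\min_{0\le s\le1}\sum p^sq^{1-s}$. Hence
$Kd_\mu^2(\theta_0,\theta_1)/2\le I$ for the coins $\theta_0$ and $\theta$. Taylor expansion
gives $I=(1+o(1))(1-\xi')^2\eta^2/2$ as $\eta\to0$. Let $\eta\to0$ and then $\xi'\to\xi$.

(ii) The minimax theorem for tests \citep[Section 16.4]{lecam} gives, for a density $p$ and a
dominated family $\mathcal Q$, a test with
$\E_p\phi+\sup_{q\in\mathcal Q}\E_q(1-\phi)\le\sup_{q\in\mathrm{conv}\,\mathcal Q}\rho(p,q)$.
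Put $y=(1-\xi)^2W_td_\mu^2(\theta_0,\theta_1)$. By Lemma~\ref{path} with
$\delta=\xi d_\mu(\theta_0,\theta_1)$, some test has both errors in \eqref{tests} at most
$e^{1-y/2}$. This is at most $e^{-y/5}$ if $y\ge10/3$. If $y<10/3$, take $\phi=1/2$, since
$1/2<e^{-2/3}$.

(iii) The restriction on $K$ was used only to obtain \eqref{shell}. Each cell of $\Theta_j$
lies in a $d_\nu$-ball of radius $R=\frac12\amin^{1/2}\xi(j+2)\epsilon_t$, and $d_\nu$ is an
$L^2$ distance between the functions $\sqrt{p_\theta}$. Three vectors of norm at most $R$
satisfy
\[
\sum_{a<b}\|g_a-g_b\|^2=3\sum_a\|g_a\|^2-\Big\|\sum_ag_a\Big\|^2\le9R^2,
\]
so they cannot be pairwise more than $\sqrt3R$ apart. Each cell therefore splits into at most
two pieces, each within distance $\sqrt3R$ of a point $\theta_1\in\Theta_j$. For $j\ge13$ we
have $\sqrt3R\le\xi\amin^{1/2}j\epsilon_t$, so \eqref{tests} applies throughout a piece. For
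a probability measure $G$ on that piece, the Cauchy--Schwarz inequality gives
\[
\rho(p,p_G^{(t)})\le\Big(\int\phi\,p\Big)^{1/2}+\Big(\int(1-\phi)\,p_G^{(t)}\Big)^{1/2}
\le2e^{-Kuj^2/2}.
\]
Summing over the at most $2e^u$ pieces as in \eqref{cells} yields
$\rho(p,f_{\Theta_j})\le4e^{u-Kuj^2/4}$, which implies \eqref{shell}.
\end{proof}

\section{Episodic Tasks}

\begin{proof}[Proof of Theorem~\ref{episodic}]
Within an episode, the density of $(X_0,\ldots,X_i)$ has $i$ transition factors, so
$c_1^iv_{\theta_0,i}\le v_{\theta,i}\le c_2^iv_{\theta_0,i}$. Draw $J$ independently, equal to
$i\ge0$ with probability $(1-\beta)\beta^i$. The density $w_\theta$ of $X_J$ then satisfies
$(1-\beta)\mu\le w_\theta\le(1-\beta)\nu$.

Let $G$ be carried by $\{\theta:d_\nu(\theta,\theta_1)\le\delta\}$, with
$\Delta=d_\mu(\theta_0,\theta_1)-\delta\ge0$. Condition on the earlier episodes and apply
Lemma~\ref{one} to the resulting posterior, with $\alpha=1-\beta$ and with $(1-\beta)\nu$ in
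place of $\nu$. By data processing and factoring, as in the proof of Lemma~\ref{path}, each
episode multiplies the affinity by at most $e^{-(1-\beta)\Delta^2/2}$. Thus
\[
\rho\big(p_{\theta_0}^{(t)},p_G^{(t)}\big)\le e^{-(1-\beta)n_t\Delta^2/2}.
\]
So \eqref{cells} holds with its negative term multiplied by $1-\beta$. The condition
$K<2(1-\beta)(1-\xi)^2$ gives \eqref{shell}, with $c$ and $j_1$ depending also on $\beta$.
The rest of the proof of Theorem~\ref{main} is unchanged.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Birg\'e(1983)]{birge83}
Birg\'e, L. 1983. Robust testing for independent non identically distributed variables and
Markov chains. In \emph{Specifying Statistical Models}, Lecture Notes in Statistics 16,
134--162. Springer.

\bibitem[Birg\'e(2013)]{birge13}
Birg\'e, L. 2013. Robust tests for model selection. In \emph{From Probability to Statistics
and Back: High-Dimensional Models and Processes}, IMS Collections 9, 47--64.

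\bibitem[Chernoff(1952)]{chernoff}
Chernoff, H. 1952. A measure of asymptotic efficiency for tests of a hypothesis based on the
sum of observations. \emph{Annals of Mathematical Statistics} 23:493--507.

\bibitem[Ghosal, Ghosh, and van der Vaart(2000)]{ggv}
Ghosal, S.; Ghosh, J. K.; and van der Vaart, A. W. 2000. Convergence rates of posterior
distributions. \emph{Annals of Statistics} 28:500--531.

\bibitem[Ghosal and van der Vaart(2007)]{gv07}
Ghosal, S., and van der Vaart, A. W. 2007. Convergence rates of posterior distributions for
noniid observations. \emph{Annals of Statistics} 35:192--223.

\bibitem[Ghosal and van der Vaart(2017)]{gv17}
Ghosal, S., and van der Vaart, A. W. 2017. \emph{Fundamentals of Nonparametric Bayesian
Inference}. Cambridge University Press.

\bibitem[Le Cam(1986)]{lecam}
Le Cam, L. 1986. \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.

\bibitem[Li and Laber(2019)]{li}
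Li, Z., and Laber, E. 2019. Convergence rates of posterior distributions in Markov decision
process. arXiv:1907.09083.

\bibitem[Martin and Hong(2012)]{mh}
Martin, R., and Hong, L. 2012. On convergence rates of Bayesian predictive densities and
posterior distributions. arXiv:1210.0103.

\bibitem[Walker(2004)]{walker}
Walker, S. 2004. New approaches to Bayesian consistency. \emph{Annals of Statistics}
32:2028--2043.

\bibitem[Walker, Lijoi, and Pr\"unster(2007)]{wlp}
Walker, S. G.; Lijoi, A.; and Pr\"unster, I. 2007. On rates of convergence for posterior
distributions in infinite-dimensional models. \emph{Annals of Statistics} 35:738--746.

\bibitem[Xing(2008)]{xing}
Xing, Y. 2008. Convergence rates of posterior distributions for observations without the iid
structure. arXiv:0811.4677.

\end{thebibliography}
\end{document}
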